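# Stable On-Policy Imitation Learning Under Arbitrarily Strong, Low-Dimensional Covariate Shift

Claude

*Autonomous unpublished manuscript*

***Abstract*—An on-policy imitation learner is stable if its policies become optimal on their own state distributions, that is, if its dynamic regret is sublinear. Existing guarantees that scale to many parameters need the influence of the policy on the states to be weak or monotone. We show that this influence may be arbitrarily strong if it is approximately low-dimensional. When the state distributions of the policy class lie in an unknown $r$-dimensional linear space, one algorithm has dynamic regret $\tilde O(\sqrt N)$ after $N$ rollouts. The coefficient is polynomial in $r$, the horizon, and the numbers of parameters and controls. An approximation error in total variation adds a term quadratic in that error. The algorithm needs no exploration, model class, features or realizable expert, and the bound does not depend on the number of states. We also prove that polynomial dependence on $r$ is necessary, and that bounded density ratios cannot replace low dimension. The results concern rollouts, and the algorithm is not computationally efficient.**

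## I. Introduction

On-policy algorithms such as DAGGER [20] counter covariate shift by training on the states that the learner visits. Each update then changes the next training distribution, and the process may never settle. Lee, Laskey, Tanwani and Goldberg [15] proposed dynamic regret as the measure of stability and asked which conditions guarantee it. Building on Cheng and Boots [5], they proved sublinear dynamic regret for follow-the-leader when $\lambda=\beta/\alpha<1$, and for online gradient descent under a stronger condition. Here $\alpha$ is the curvature of the loss and $\beta$ is the sensitivity of its gradient to the policy that is rolled out.

Later work suggests that little is possible beyond this threshold, which also governs performative prediction [19]. Polynomial guarantees extend to monotone and related problems [6], and to $\lambda\le 1+O(\epsilon)$ at accuracy $\epsilon$ [8]. Past that point, finding a stable parameter in $\mathbb R^d$ takes $2^{\Omega(d)}$ black-box queries [1]. Two remedies change the goal. Regularization [16] stabilizes a different loss. Randomizing over iterates [9, 10] gives a stable mixture, although none of its members need be stable.

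We keep the original goal and use a fact that the black-box model omits: the state distribution of a policy obeys a flow equation. If the possible distributions lie near a low-dimensional space, this equation lets past rollouts predict the loss of a policy that has never been run. Our contributions are:

1) We bound dynamic regret in every Markov decision process, for every $\lambda$, by the Kolmogorov widths of the set of on-policy state distributions (Theorem 5.4). The learner observes one trajectory of its current policy per iteration.
2) We deduce that polynomially many rollouts suffice for low-rank dynamics, for partially observed systems with few latent states, and for systems with bounded transition densities (Corollary 5.8).
3) We show that the dependence on width and on the number of controls is necessary. Exponentially many rollouts may be needed even when all state distributions are at most twice a common probability measure (Theorem 5.9).

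To our knowledge, this is the first polynomial guarantee for arbitrary $\lambda$ and arbitrary state spaces that uses neither monotonicity nor a model class. The closest positive result estimates state distributions in low-rank MDPs from given features or a given feature class [12]. Without such a class, finding the *best* policy takes a number of rollouts exponential in the rank [21].

Several of our tools are known. Playing a fixed point of a forecast appears in calibration [13] and in model-based imitation learning [7]. We also use exponential weights [4] over experts that guess side information [3], flow equations for importance weights [18], Yatracos's sign tests [23], and a potential argument related to coverability [22]. Summarizing an MDP by a few sampled states is the idea behind policy emulators [14], which were built using resets. Here we show that a short summary forms within the learner's own trajectories, and that its errors do not multiply over the horizon.

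## II. Preliminaries

States $s\in\mathcal S$ and controls $u\in\mathcal U$ lie in standard Borel spaces. The transition kernel $p(ds'|s,u)$ is unknown. A trajectory visits $s_1,\dots,s_T$ and then a terminal state $s_{T+1}$. We take $s_1$ to be fixed, since a random start costs one extra step. The state records its time step $t(s)$. Policies may ignore any part of the state, so stationary policies and partial observations are included.

Policies $\pi_\theta$ are indexed by a compact convex set $\Theta\subset\mathbb R^d$ of Euclidean diameter $D$. They have densities
$$\pi_\theta(du|s)=\omega_\theta(s,u)\,\bar\pi(du|s)$$
with respect to a reference kernel $\bar\pi$. For finitely many controls, $\bar\pi$ is counting measure.

Roll out $\pi_\theta$ and choose a step uniformly from $\{1,\dots,T\}$. Let $\rho_\theta$ be the law of the state at that step, and let $q_\theta$ be the law of the transition $z=(s,u,s')$. For a signed measure, $\|\nu\|_1$ is the total mass of $|\nu|$.

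Let $\ell(s,\theta)$ be the loss of $\pi_\theta$ against the expert at $s$. Define
$$f_{\theta'}(\theta)=\int\ell(s,\theta)\,\rho_{\theta'}(ds),\qquad V(\theta)=\int\nabla\ell(s,\theta)\,\rho_\theta(ds),$$
where gradients are taken in $\theta$.

At iteration $n\le N$ the learner chooses $\theta_n$ and rolls it out once. Write $f_n=f_{\theta_n}$, so that $\nabla f_n(\theta_n)=V(\theta_n)$. For each step of the rollout, the learner receives the functions
$$\theta\mapsto\omega_\theta(s_t,u_t)\qquad\text{and}\qquad\theta\mapsto\nabla\ell(s_t,\theta).$$
These are determined by the policy's input, its control and the expert's label. The rest of the state may stay hidden.

The learner knows a gradient bound $G$, a smoothness constant $\gamma$, and a Lipschitz constant $L$ for the policies. Section V defines them formally.

## III. Algorithm

The algorithm forecasts the field $V$ and plays an equilibrium of its forecast. Good forecasts would be available if a few past transitions were labeled with suitable features. Since the features are unknown, the algorithm averages over guesses of these labels.

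Set
$$\xi=\frac1{NT},\qquad \delta=\frac{\xi}{TL+\gamma/G},\qquad Q_r=\frac{\xi}{r^2}\mathbb Z^r\cap[-2,2]^r .$$
Let $\Theta_0$ be a maximal subset of $\Theta$ with pairwise distances at least $\delta$. All ties below are broken lexicographically.

### A. Forecasts From Annotated Rollouts

An *annotation* $h$ consists of integers $1\le r\le N$ and $2\le m\le N+1$, a vector $x_0\in Q_r$, and one entry for each iteration $i\le N$. An entry is either blank or a *mark*
$$(t_i,x_i,x_i')\in\{1,\dots,T\}\times Q_r\times Q_r .$$
A mark points to step $t_i$ of rollout $i$, whose state and control we denote by $(s^i,u^i)$. The vectors $x_i,x_i'$ are guessed features of that state and its successor, and $x_0$ is the guess for $s_1$.

Fix an iteration $n$. Sums over $i$ in this subsection range over the marked iterations $i<n$. For $\theta\in\Theta_0$, $c\in Q_r$ and $v\in Q_r-Q_r$, define
$$W_i(\theta,c)=\tfrac1m\langle c,x_i\rangle\,\omega_\theta(s^i,u^i),$$
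$$\partial_i(v)=(T+1-t_i)\operatorname{sgn}\langle v,x_i\rangle-(T-t_i)\operatorname{sgn}\langle v,x_i'\rangle,$$
$$\operatorname{res}(\theta,c)=\max_v\Big|\sum_iW_i(\theta,c)\,\partial_i(v)-\operatorname{sgn}\langle v,x_0\rangle\Big|.$$
The residual measures how far the weighted transitions are from conserving flow.

Let $\hat c$ minimize $\operatorname{res}(\theta,\cdot)$. The forecast $F_n^h(\theta)$ is the projection of
$$\sum_iW_i(\theta,\hat c)\,\nabla\ell(s^i,\theta)$$
onto the ball of radius $G$. Extend $F_n^h$ continuously to all $\theta\in\Theta$ by averaging its values at $\vartheta\in\Theta_0$ with weights proportional to $(\delta-\|\theta-\vartheta\|)_+$.

### B. Aggregation and Policy Update

There are finitely many annotations. Under the prior $P$, the integers $r,m$ are uniform on their ranges and $x_0$ is uniform on $Q_r$. Each entry is independently a uniform mark with probability $1/(N+1)$, and blank otherwise.

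Let $Y_i$ be the average of $\nabla\ell(s_t,\theta_i)$ along rollout $i$. At iteration $n$, form
$$P_n(h)\propto P(h)\exp\Big(-\frac1{8G^2}\sum_{i=1}^{n-1}\|F_i^h(\theta_i)-Y_i\|^2\Big),\qquad \hat V_n=\sum_hP_n(h)F_n^h .$$
Roll out a fixed point $\theta_n$ of the map $\theta\mapsto\operatorname{Proj}_\Theta(\theta-\hat V_n(\theta))$. One exists by Brouwer's theorem, and it satisfies
$$\langle\hat V_n(\theta_n),\theta_n-\theta\rangle\le0\qquad\text{for all }\theta\in\Theta. \tag{1}$$

## IV. Dynamic Regret

Following [15], we measure stability by
$$R_D=\sum_{n=1}^N\Big(f_n(\theta_n)-\min_{\theta\in\Theta}f_n(\theta)\Big).$$
Every summand is nonnegative. If $\mathbb E R_D/N$ is small, then a randomly selected iterate is, with good probability, a single policy that is nearly optimal on its own distribution.

Dynamic regret is usually bounded by how far the losses move between iterations. We instead count the directions in which the state distribution can move. The *width of the covariate shift* is the Kolmogorov width
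$$w_r=\inf_{\dim E\le r}\ \sup_{\theta\in\Theta}\ \inf_{\nu\in E}\|\rho_\theta-\nu\|_1 ,$$
where $E$ ranges over linear spaces of finite signed measures on $\mathcal S$.

Always $w_r\le1$. The width involves only the state distributions of policies in the class. A small width does not require the transition kernel, the policies or the losses to have low rank.

## V. Guarantees

*Assumption 5.1 (Losses):* For every $s$, the map $\nabla\ell(s,\cdot)$ is $\gamma$-Lipschitz and has norm at most $G$, where $\gamma,G>0$.

*Assumption 5.2 (Policies):* For all $s,u,\theta,\theta'$,
$$0\le\omega_\theta(s,u)\le1,\qquad\bar\pi(\mathcal U|s)\le A,\qquad\|\pi_\theta(\cdot|s)-\pi_{\theta'}(\cdot|s)\|_1\le L\|\theta-\theta'\|.$$

*Assumption 5.3 (Strong Convexity):* Each $f_{\theta'}$ is $\alpha$-strongly convex.

For finitely many controls one can take $A=|\mathcal U|$. For Gaussian policies with fixed covariance and bounded means, $\bar\pi$ can be the envelope of their densities.

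Changing the policy one step at a time gives $\|q_\theta-q_{\theta'}\|_1\le TL\|\theta-\theta'\|$. Therefore
$$\|\theta-\theta'\|\le\delta\quad\Longrightarrow\quad\|q_\theta-q_{\theta'}\|_1\le\xi,\quad\|V(\theta)-V(\theta')\|\le G\xi. \tag{2}$$
The sensitivity assumption of [15] thus holds with $\beta=GTL$, and we place no restriction on $\beta/\alpha$.

Below, $C$ denotes an absolute constant that may change between lines, and
$$\iota=\log\big(2NT(1+DL+D\gamma/G)\big).$$

### A. Stability From Small Width

*Theorem 5.4:* Suppose Assumptions 5.1 and 5.2 hold, and let
$$\mathcal E_N=\min_{r\ge1}\Big\{\iota\,T\sqrt{A\,r(r+T)(r+d)\,N}\;+\;T^2w_r^2\,N\Big\}.$$
The algorithm of Section III has the following guarantees.

(a) Under Assumption 5.3,
$$\mathbb E R_D\le C\,\frac{G^2}{\alpha}\,\mathcal E_N .$$

(b) With no convexity assumption,
$$\mathbb E\sum_{n=1}^N\max_{\theta\in\Theta}\langle\nabla f_n(\theta_n),\theta_n-\theta\rangle\le C\,GD\sqrt{N\mathcal E_N}.$$
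For convex losses the left side is at least $\mathbb E R_D$.

The algorithm is not given $r$, the widths or $\alpha$. The set $\{\rho_\theta\}$ is compact in total variation, so $w_r\to0$ and $\mathcal E_N/N\to0$ on every problem. If $w_r\le\sqrt{\alpha\epsilon}/(GT)$, part (a) gives average regret $O(\epsilon)$ after
$$\tilde O\Big(\frac{G^4}{\alpha^2\epsilon^2}\,A\,T^2\,r(r+T)(r+d)\Big)$$
rollouts.

The proof rests on three lemmas. The first turns small width into features with finitely many values.

*Lemma 5.5:* For each $r$ there are a measure $\mu$ of mass at most $r$, a measurable map $\psi:\mathcal S\to Q_r$, and vectors $c_\theta\in Q_r$ such that, for all $\theta\in\Theta$,
$$|\langle c_\theta,\psi\rangle|\le2,\qquad\|\rho_\theta-\langle c_\theta,\psi\rangle\mu\|_1\le\zeta:=w_r+4\xi .$$

*Proof:* Choose a space $E$ of dimension at most $r$ with approximation error at most $w_r+\xi$. A nearest point of $E$ to $\rho_\theta$ has norm at most 2, because $0\in E$. Take an Auerbach basis $(\nu_j)$ of $E$, so that the basis vectors and coordinate functionals have norm one, and pad it with zeros to length $r$. The nearest point then has a coefficient vector $c_\theta\in[-2,2]^r$.

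Put $\mu=\sum_j|\nu_j|$ and $\psi_j=d\nu_j/d\mu$, choosing versions with $\sum_j|\psi_j|\le1$ everywhere. Round each coordinate of $c_\theta$ and $\psi$ toward zero to a multiple of $\xi/r^2$. This preserves $|\langle c_\theta,\psi\rangle|\le2$. It changes the inner product by at most $(1+2r)\xi/r^2$, and hence the measure by at most $3\xi$. ∎

The second lemma says that any two weightings that nearly conserve flow are close. This is what prevents errors from multiplying over the horizon.

*Lemma 5.6:* For every annotation, iteration, $\theta\in\Theta_0$ and $c,c'\in Q_r$,
$$\sum_i|W_i(\theta,c)-W_i(\theta,c')|\le\operatorname{res}(\theta,c)+\operatorname{res}(\theta,c').$$

*Proof:* Let $v=c-c'$ and $\Delta_i=W_i(\theta,c)-W_i(\theta,c')$. Since $\omega_\theta\ge0$, a nonzero $\Delta_i$ has the sign of $\langle v,x_i\rangle$. Thus
$$\Delta_i\,\partial_i(v)\ge(T+1-t_i)|\Delta_i|-(T-t_i)|\Delta_i|=|\Delta_i|.$$
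Sum over $i$. The sum on the left is the difference of the expressions inside the two residuals at this $v$. ∎

The third lemma shows that some annotation with few marks forecasts well, whichever policies are played.

*Lemma 5.7:* Fix $1\le r\le N$ and $2\le m\le N+1$. There is a random annotation $h^*$ with these parameters and a fixed $x_0$, whose $n$th entry is determined at the end of iteration $n$ using auxiliary randomness. It has at most $mrA$ marks in expectation, and
$$\mathbb E\sum_{n=1}^N\|F_n^{h^*}(\theta_n)-V(\theta_n)\|^2\le CG^2\Big(\frac{NT^2(r+d)\iota}{m}+TmrA+NT^2w_r^2\Big).$$

*Proof:* Take $\mu,\psi,c_\theta$ from Lemma 5.5, with $\psi=0$ at the terminal state. Define a measure and functions on transitions by
$$M(dz)=\mu(ds)\,\bar\pi(du|s)\,p(ds'|s,u),\qquad a_\theta(z)=\langle c_\theta,\psi(s)\rangle\,\omega_\theta(s,u).$$
Then
$$\|M\|_1\le rA,\qquad|a_\theta|\le2,\qquad\|a_\theta M-q_\theta\|_1\le\zeta. \tag{3}$$
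Let $\mathcal H_n$ contain the first $n-1$ rollouts, including their hidden states, and the auxiliary randomness of those iterations. We use jointly measurable versions of all densities.

*Step 1: choosing the marks.* Write the minimum of the measures $q_{\theta_n}$ and $2M$ as $b_nM$, with $0\le b_n\le2$. Since $a_{\theta_n}\le2$,
$$\|q_{\theta_n}-b_nM\|_1=\|(q_{\theta_n}-2M)_+\|_1\le\zeta. \tag{4}$$
Define functions on transitions by
$$\kappa_1=0,\qquad\kappa_{n+1}=\kappa_n+(1-\kappa_n)\,b_n/m .$$
They take values in $[0,1]$ because $m\ge2$. The function $\kappa_n$ records how well each region has been sampled.

Choose a uniform step of rollout $n$, and let $z_n=(s,u,s')$ be its transition. Given $\mathcal H_n$, it has law $q_{\theta_n}$. The measure $(1-\kappa_n)b_nM$ has a density in $[0,1]$ with respect to $q_{\theta_n}$. With probability equal to this density at $z_n$, enter the mark $(t(s),\psi(s),\psi(s'))$. Otherwise leave the entry blank. Set $x_0=\psi(s_1)$.

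Let $I_n$ indicate a mark. For every bounded $\varphi$,
$$\mathbb E[I_n\varphi(z_n)\mid\mathcal H_n]=m\int\varphi\,(\kappa_{n+1}-\kappa_n)\,dM. \tag{5}$$
In particular, the marking probabilities $e_n=\int(1-\kappa_n)b_n\,dM$ satisfy
$$\sum_{n=1}^Ne_n=m\int\kappa_{N+1}\,dM\le mrA. \tag{6}$$
This bounds the expected number of marks.

*Step 2: bias.* Let $\theta\in\Theta_0$ be within $\delta$ of $\theta_n$. By (2) and (4), $\|b_nM-q_\theta\|_1\le\zeta+\xi$. Together with (3), this gives $\|(a_\theta-b_n)M\|_1\le2\zeta+\xi$. Hence
$$\begin{aligned}\|\kappa_na_\theta M-q_\theta\|_1&\le\|\kappa_n(a_\theta-b_n)M\|_1+e_n+\|b_nM-q_\theta\|_1\\&\le e_n+3\zeta+2\xi.\end{aligned} \tag{7}$$

*Step 3: sampling error.* For $v\in Q_r-Q_r$, let
$$U_v(s)=(T+1-t(s))\operatorname{sgn}\langle v,\psi(s)\rangle .$$
For $\theta\in\Theta_0$, let $\Phi_\theta$ consist of two kinds of functions of $z$:

- $(U_v(s)-U_v(s'))/(2T)$, for $v\in Q_r-Q_r$;
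- $\langle o,\nabla\ell(s,\theta)\rangle/G$, for $o$ in a $\frac12$-net of the unit sphere of size at most $5^d$.

All are bounded by 1 in absolute value. The number $K$ of pairs $(\theta,\varphi)$ is at most $(1+2D/\delta)^d(|Q_r|^2+5^d)$. Since $\log|Q_r|\le Cr\iota$, we have $\log K\le C(r+d)\iota$.

Set $\eta^2=27\log(2KN)/m$. Forecast errors never exceed $2G$, so the lemma is immediate if $\eta>1$. Assume $\eta\le1$.

For a fixed pair, put $X_i=I_i\,a_\theta(z_i)\varphi(z_i)$, so that $|X_i|\le2$. By (3) and (5),
$$\sum_i\mathbb E[X_i^2\mid\mathcal H_i]\le m\int a_\theta^2\,dM\le2m(1+\zeta)\le12m .$$
Freedman's inequality [11] states that a martingale starting at zero, with increments bounded by $b$ and predictable variance at most $\sigma^2$, ever reaches absolute value $x$ with probability at most $2\exp(-x^2/(2\sigma^2+2bx/3))$. Apply it to the centered $X_i$ with $b=4$, $\sigma^2=12m$ and $x=m\eta$, and take a union bound. With probability at least $1-1/N$, for all $n$ and all pairs,
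$$\Big|\frac1m\sum_{i<n}X_i-\int\varphi\,\kappa_na_\theta\,dM\Big|\le\eta. \tag{8}$$

*Step 4: forecast error.* Suppose (8) holds, and let $\theta\in\Theta_0$ be within $\delta$ of $\theta_n$. For $h^*$ we have $W_i(\theta,c_\theta)=a_\theta(z_i)/m$. Summing over the marked $i<n$, (7) and (8) give
$$\Big|\sum_iW_i(\theta,c_\theta)\varphi(z_i)-\int\varphi\,dq_\theta\Big|\le\Gamma_n:=\eta+e_n+3\zeta+2\xi \tag{9}$$
for every $\varphi\in\Phi_\theta$.

Telescoping along a trajectory gives the flow equation
$$\int\big(U_v(s)-U_v(s')\big)\,dq_\theta=\frac{U_v(s_1)}T=\operatorname{sgn}\langle v,x_0\rangle .$$
So (9) implies $\operatorname{res}(\theta,c_\theta)\le2T\Gamma_n$. The residual of $\hat c$ is no larger, and Lemma 5.6 yields
$$\sum_i|W_i(\theta,\hat c)-W_i(\theta,c_\theta)|\le4T\Gamma_n .$$
Applying (9) to the second kind of function gives
$$\Big\|\sum_iW_i(\theta,c_\theta)\nabla\ell(s^i,\theta)-V(\theta)\Big\|\le2G\Gamma_n .$$
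Projection onto the ball of radius $G$ cannot increase the distance to $V(\theta)$. Therefore $\|F_n^{h^*}(\theta)-V(\theta)\|\le6GT\Gamma_n$.

Averaging over the net points near $\theta_n$ and using (2), we obtain
$$\|F_n^{h^*}(\theta_n)-V(\theta_n)\|\le\min\{2G,\ 6GT(\eta+3w_r+15\xi)+6GTe_n\}.$$
For $x,y\ge0$ we have $\min\{2G,x+y\}^2\le2x^2+4Gy$. The squared error is thus at most
$$CG^2\big(T^2\eta^2+T^2w_r^2+T^2\xi^2+Te_n\big).$$
Sum over $n$, using (6) and $NT^2\xi^2\le1$. The event on which (8) fails adds at most $4G^2$ to the expectation. ∎

*Proof of Theorem 5.4:* Let $\varepsilon_n=\|\hat V_n(\theta_n)-V(\theta_n)\|$. We first show that
$$\mathbb E\sum_n\varepsilon_n^2\le CG^2\mathcal E_N. \tag{10}$$

The function $x\mapsto\exp(-\|x-Y_n\|^2/(8G^2))$ is concave where $\|x-Y_n\|\le2G$. Let $Z_n$ be the normalizing constant of $P_n$. Jensen's inequality gives
$$Z_{n+1}/Z_n\le\exp\big(-\|\hat V_n(\theta_n)-Y_n\|^2/(8G^2)\big).$$
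Multiply these inequalities, and bound $Z_{N+1}$ below by any one of its terms. On every sample path and for every $h$,
$$\sum_n\|\hat V_n(\theta_n)-Y_n\|^2\le\sum_n\|F_n^h(\theta_n)-Y_n\|^2+8G^2\log\frac1{P(h)} .$$

We may therefore substitute the random annotation $h^*$. Its forecast at iteration $n$ uses only earlier entries, so both forecasts are $\mathcal H_n$-measurable. Also $\mathbb E[Y_n\mid\mathcal H_n]=V(\theta_n)$. After taking expectations, the conditional variances of $Y_n$ cancel, and $Y_n$ may be replaced by $V(\theta_n)$ on both sides.

An annotation with $k$ marks satisfies
$$\log\frac1{P(h)}\le2\log N+\log|Q_r|+1+k\log\big((N+1)T|Q_r|^2\big)\le C(k+1)r\iota .$$
Lemma 5.7 now gives
$$\mathbb E\sum_n\varepsilon_n^2\le CG^2\Big(\frac{NT^2(r+d)\iota}m+mrA(r+T)\iota+NT^2w_r^2\Big). \tag{11}$$

Let $r$ attain the minimum in $\mathcal E_N$, and put $S=T\sqrt{Ar(r+T)(r+d)N}$. If $S\ge N$, then (10) follows from $\varepsilon_n\le2G$. Otherwise $r\le N$, and
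$$m_*=\frac{S}{rA(r+T)}=\frac{NT^2(r+d)}{S}$$
lies between 2 and $N$. Taking $m=\lceil m_*\rceil$ in (11) proves (10).

By (1), every $\theta\in\Theta$ satisfies
$$\langle\nabla f_n(\theta_n),\theta_n-\theta\rangle\le\varepsilon_n\|\theta_n-\theta\|.$$
Part (b) follows from (10) and the Cauchy–Schwarz inequality. Under strong convexity,
$$f_n(\theta_n)-f_n(\theta)\le\varepsilon_n\|\theta_n-\theta\|-\frac\alpha2\|\theta_n-\theta\|^2\le\frac{\varepsilon_n^2}{2\alpha},$$
which gives part (a). ∎

### B. Systems With Small Width

*Corollary 5.8:* Suppose Assumptions 5.1–5.3 hold.

(a) Suppose that, for each $t<T$, the measures $p(\cdot|s,u)$ with $t(s)=t$ lie in a space of dimension $k$. Then $w_{kT}=0$ and
$$\mathbb E R_D\le C\frac{G^2}\alpha\,\iota\,kT^2\sqrt{A(kT+d)N}.$$

(b) Suppose that, for each $t<T$, these measures are at most $B\sigma_{t+1}$ for some probability measure $\sigma_{t+1}$. Then $w_{kT}\le B\sqrt{A/k}$ for every $k$, and
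$$\mathbb E R_D\le\frac{G^2}\alpha\,\iota\,\operatorname{poly}(A,B,T,d)\,N^{4/5}.$$

*Proof:* In (a), the law of $s_{t+1}$ is a mixture of the given measures, so it lies in the same space. Let $E$ be the sum of these spaces over time, together with the point mass at $s_1$.

In (b), let $\sigma_1$ be the point mass at $s_1$. The law of $(s_t,u_t)$ has a density in $[0,1]$ with respect to $\tau=B\sigma_t\otimes\bar\pi$, so this density lies in the unit ball of $L^2(\tau)$. The transition operator from $L^2(\tau)$ to $L^2(\sigma_{t+1})$ has squared Hilbert–Schmidt norm
$$\iint\Big(\frac{dp(\cdot|s,u)}{d\sigma_{t+1}}\Big)^2d\sigma_{t+1}\,d\tau\le B^2A .$$
Its $(k+1)$st singular value is therefore at most $B\sqrt{A/k}$. The density of $s_{t+1}$ is within this distance of a fixed $k$-dimensional space in $L^2(\sigma_{t+1})$, and hence in $L^1(\sigma_{t+1})$. Sum these spaces over time as before. For the regret bound, take $k=\lceil N^{1/5}\rceil$. ∎

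Part (a) includes every partially observed system with $k$ latent states. The policy may read arbitrary observations emitted from the latent state, and the expert may see the latent state itself. No observability condition is needed. Part (b) needs no smoothness of the dynamics.

### C. Lower Bounds

We use the following result of Babichenko [2]. There are absolute constants $L_0,\epsilon_0,c_0>0$ with this property for all large $d$. Consider the maps $g:[0,1]^d\to[0,1]^d$ that are $L_0$-Lipschitz in the sup norm. No randomized algorithm with at most $2^{c_0d}$ value queries finds, for every such $g$ and with probability at least $1/2$, a point satisfying $\|g(\theta)-\theta\|_\infty\le\epsilon_0$.

*Theorem 5.9:* There is an absolute $c>0$ such that the following holds for all large $d$, all $w\in(0,1]$ and all $N\le2^{cd}$. In each family below, every learner has $\mathbb E R_D\ge c\,\alpha N$ on some problem. All problems satisfy Assumptions 5.1–5.3 with $\Theta=[0,1]^d$, $G=\gamma=1$ and $L=O(\sqrt d)$.

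| | $A$ | $T$ | $\alpha$ | State distributions |
|---|---|---|---|---|
| (a) | $2$ | $O(d\log d)$ | $w/(Td)$ | $w_1\le w$, and $w_r=0$ for some $r=2^{O(d)}$ |
| (b) | $2^{O(d)}$ | $2$ | $1/(Td)$ | $w_{2d+1}=0$ |
| (c) | $2$ | $O(d^3)$ | $1/(Td)$ | $\rho_\theta\le2\sigma$ for one probability measure $\sigma$ |

*Proof:* Each problem encodes a map $g$ as above, and losses vanish before the last step. The last state specifies a uniform coordinate $j$ and an expert label $y\in\{0,1\}$. There the policy plays 1 with probability $\theta_j$, and the loss is $\frac12(\theta_j-y)^2$.

Let $\bar g_j(\theta)=\Pr_\theta(y=1\mid j)$. The regret of playing $\theta$ is $\frac\alpha2\|\theta-\bar g(\theta)\|^2$. We will arrange two properties:

- $\|\bar g(\theta)-g(\theta)\|_\infty\le\epsilon_0/2$ for all $\theta$.
- The feedback from $N$ adaptive rollouts can be simulated with $O(N^5)$ queries to $g$, changing the probability of any event by at most $1/4$.

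Suppose a learner has $\mathbb E R_D\le\alpha\epsilon_0^2N/32$ for every $g$. By Markov's inequality, with probability at least $3/4$ some iterate has $\|\theta_n-\bar g(\theta_n)\|\le\epsilon_0/2$. That iterate is an $\epsilon_0$-fixed point of $g$, and $N$ further queries identify such an iterate. The simulation succeeds with probability at least $1/2$, contradicting [2] when $c$ is small.

It remains to build the problems. To *read* coordinate $i$ means to run $k$ steps in which the policy plays independent $\operatorname{Bernoulli}(\theta_i)$ controls.

*(a)* With probability $1-w$, the first step enters a fixed chain of states with zero loss throughout. This gives $w_1\le w$ and the factor $w$ in $\alpha$. Otherwise the system reads each coordinate and stores its empirical frequency, rounded to a multiple of $1/b$. Call the stored vector $\hat\theta$. The system then draws $j$ and $y\sim\operatorname{Bernoulli}(g_j(\hat\theta))$.

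The sub-Gaussian maximal inequality gives
$$\mathbb E\|\hat\theta-\theta\|_\infty\le\frac1b+\sqrt{\frac{\log(2d)}{2k}}\le\frac{\epsilon_0}{2L_0}$$
for a constant integer $b$ and $k=O(\log d)$. There are $2^{O(d)}$ states, and one query simulates a rollout.

*(b)* The controls at $s_1$ are the points of $\{0,1/b,\dots,1\}^d$. The policy rounds each coordinate of $\theta$ to a neighboring grid value, independently and without bias, to obtain $\hat\theta$. The next state is $(j,y)$, drawn as in (a). There are $2d+1$ nonterminal states, and one query simulates a rollout.

*(c)* This construction imitates phase kickback in quantum algorithms. For a large constant integer $C_1$, set $k=C_1^4d^2$ and $b=C_1^3d^2$. Let $X=\{0,\dots,2k-1\}^d$ with addition modulo $2k$. Let $\phi\in\mathbb C^X$ be the indicator of the box $\mathcal B=\{0,\dots,b-1\}^d$, scaled to unit norm.

The first step draws $j$ and a hidden standard Gaussian vector $Z\in\mathbb C^X$, conditioned on $\operatorname{Re}\langle Z,\phi\rangle>0$. The state consists of the time, $j$ and the current vector $Z$. The system then proceeds as follows.

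1. It reads each coordinate $i$, translating $Z$ by one in direction $i$ whenever the control is 1.
2. It multiplies each entry $Z(x)$ by $\exp(\mathrm i\pi g_j(\min\{x/k,1\}))$, with the minimum taken coordinatewise.
3. It reads each coordinate again, translating in the opposite direction.
4. It sets $y=1$ exactly when $\operatorname{Re}\langle Z,\phi\rangle<0$.

The controls in these steps are independent of $j$ and the initial vector. Given the controls and $j$, every update is unitary and preserves Gaussian measure. The initial density relative to that measure is at most 2, so the same holds at every later step. This proves $\rho_\theta\le2\sigma$.

Let $a,a'$ be the count vectors of the two readings, and define
$$\chi=\frac1{|\mathcal B|}\sum_{x\in(\mathcal B+a)\cap(\mathcal B+a')}\cos\big(\pi g_j(\min\{x/k,1\})\big).$$
This is the real inner product of $\phi$ with its image under the composed update. A Gaussian hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$. Therefore
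$$\Pr(y=1\mid j,a,a')=\arccos(\chi)/\pi .$$

The two boxes overlap in a fraction at least $1-\sum_i|a_i-a_i'|/b$ of their points. The binomial variance bound then gives
$$\mathbb E\big|\chi-\cos(\pi g_j(\theta))\big|\le\frac{d\sqrt k}b+\pi L_0\Big(\frac bk+\sqrt{\frac dk}\Big)\le\frac{1+2\pi L_0}{C_1}.$$
Since $|\arccos x-\arccos x'|\le\pi\sqrt{|x-x'|}$, a large $C_1$ gives the first property.

The feedback reveals only the controls, $j$ and $y$. To simulate it, draw the controls and $j$, and estimate $\chi$ from $(4N)^4$ uniform points of $\mathcal B+a$, using one query each. The expected error in $\chi$ is at most $(4N)^{-2}$. The error in the label probability is then at most $1/(4N)$ per rollout, which gives the second property. ∎

Family (a) with $w=1$ shows that $r^{\Omega(1)}$ rollouts are necessary when all other parameters are polylogarithmic in $r$. For general $w$ its regret is at least $c\,w_1^2N/(\alpha T^2d^2)$, so the approximation term of Theorem 5.4 is necessary up to factors polynomial in $T$ and $d$. Family (b) shows that $A^{\Omega(1)}$ rollouts are necessary. Family (c), whose state is partly hidden, shows that a bound on density ratios cannot replace a bound on width.

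## VI. Discussion and Future Work

The condition $\lambda<1$ limits how strongly a policy affects its own data. Theorem 5.4 shows that no such limit is needed for stability with polynomially many rollouts, provided the effect is approximately low-dimensional. Its strength then enters only through a logarithm.

This also yields a performance guarantee. A random iterate has expected on-policy loss at most
$$\max_{\theta'}\min_\theta f_{\theta'}(\theta)+\mathbb E R_D/N .$$
It is therefore enough that each state distribution admit some accurate policy, whereas static regret compares with one policy on all visited distributions together. This advantage of dynamic regret was already known [5, 17]. Our result makes it attainable with polynomially many rollouts for arbitrary $\lambda$.

The proof of Theorem 5.4(b) uses only that $\nabla\ell$ is an observed function of one transition, bounded and Lipschitz in $\theta$. It therefore finds approximate rest points of any update rule of this form. This includes joint actor, critic and discriminator updates satisfying those bounds, which bears on the question about GAIL raised in [15]. It does not show that the usual iterations of DAGGER or GAIL converge.

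Two limitations remain. First, the algorithm sums over exponentially many annotations and computes a Brouwer fixed point. Dynamic regret minimization is PPAD-hard in general [6, 17], but we do not know whether a polynomial-time learner with a fixed-point oracle can match Theorem 5.4. Second, our lower bounds establish the necessity of polynomial dependence on $r$ and $A$, but do not determine the exponents or the optimal rate in $N$.

## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, and J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[2] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM*, 63(4), 2016. arXiv:1306.6686.

[3] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

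[5] C.-A. Cheng and B. Boots. Convergence of value aggregation for imitation learning. In *AISTATS*, 2018.

[6] C.-A. Cheng, J. Lee, K. Goldberg, and B. Boots. Online learning with continuous variations: Dynamic regret and reductions. In *AISTATS*, 2020.

[7] C.-A. Cheng, X. Yan, E. Theodorou, and B. Boots. Accelerating imitation learning with predictive models. In *AISTATS*, 2019.

[8] J. Diakonikolas. Pushing the complexity boundaries of fixed-point equations: Adaptation to contraction and controlled expansion. arXiv:2506.17698, 2025.

[9] G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[10] G. Farina and J. C. Perdomo. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065, 2026.

[11] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3(1):100–118, 1975.

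[12] A. Huang, J. Chen, and N. Jiang. Reinforcement learning in low-rank MDPs with density features. In *ICML*, 2023.

[13] S. M. Kakade and D. P. Foster. Deterministic calibration and Nash equilibrium. In *COLT*, 2004.

[14] A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[15] J. Lee, M. Laskey, A. K. Tanwani, and K. Goldberg. Stability analysis of on-policy imitation learning algorithms using dynamic regret. 2018.

[16] J. Lee, M. Laskey, A. K. Tanwani, A. Aswani, and K. Goldberg. Dynamic regret convergence analysis and an adaptive regularization algorithm for on-policy robot imitation learning. *International Journal of Robotics Research*, 2021.

[17] Y. Li and C. Zhang. On efficient online imitation learning via classification. In *NeurIPS*, 2022.

[18] Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. In *NeurIPS*, 2018.

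[19] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. In *ICML*, 2020.

[20] S. Ross, G. J. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. In *AISTATS*, 2011.

[21] A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. In *NeurIPS*, 2021.

[22] T. Xie, D. J. Foster, Y. Bai, N. Jiang, and S. M. Kakade. The role of coverage in online reinforcement learning. In *ICLR*, 2023.

[23] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2):768–774, 1985.
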